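# Threshold estimation for a CKLS process with stochastic volatility from discrete observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a threshold Chan–Karolyi–Longstaff–Sanders (CKLS) process with arbitrary drift, whose variance is multiplied by an unobserved stochastic factor. It is sampled $N$ times on a fixed interval. The number of thresholds, their locations and the exponents are unknown. We locate the levels where the volatility jumps at rate $N$, with a Poisson-type limit law, for any Hölder continuous factor, however rough. When the factor is an Itô process, we show that the level dependence of the volatility is identifiable exactly up to one CKLS term $\sigma x^\gamma$. The sizes of the jumps and the locations of the remaining thresholds are then estimated at rate $N^{3/8}$, and the changes of exponent at rate $N^{1/8}$. We prove that all these rates are minimax optimal. No ergodicity or Markov property is assumed.

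## 1 Introduction

This paper is about processes of the form
$$X_t=X_0+\int_0^t\beta_u\,du+\int_0^t\sqrt{v_u}\,s(X_u)\,dB_u,\qquad s(x)=\sigma(x)\,x^{\gamma(x)}.\tag{1.1}$$
Here $\sigma$ and $\gamma$ are step functions, whose discontinuities are called *thresholds*, and $\beta$, $v$ are unobserved adapted processes. For $v\equiv1$ and a piecewise affine drift, this is the threshold CKLS (T-CKLS) process of Mazzonetto and Nieto [17]. Without thresholds, it is the CKLS model with stochastic volatility, used for short rates in [1].

In [17], the drift and $\sigma$ are estimated for an ergodic process over a growing horizon, with $\gamma$ and the thresholds known. Three problems are left open there: estimating several thresholds, estimating $\gamma$ along with them, and working on a fixed horizon. The application to Treasury rates in [17] raises a more basic question. A calm period at low rates followed by an agitated period at high rates looks like a threshold, and neglecting stochastic volatility is known to distort the estimated level effect [4]. Which part of $s$ can be told apart from $v$, and how accurately?

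The existing theory concerns Markov models. Drift thresholds of continuously observed ergodic diffusions are treated in [14, 19]. For discrete observations, the sharpest results concern oscillating Brownian motion, where $\beta\equiv0$, $v\equiv1$ and $s$ takes two values. These values are estimated at rate $\sqrt N$ in [16]. Brutsche and Rohde [6] prove that the maximum likelihood estimator (MLE) of the threshold has rate $N$ and a Poisson-type limit. Brutsche, Hahn and Rohde [5] add unknown values, long horizons and minimax optimality. The last two papers are the closest to ours. They rest on the explicit transition density, which has no counterpart for (1.1).

Our results are as follows. Attach to each threshold $r_j$ the numbers
$$\rho_j=\frac{s(r_j)^2}{s(r_j-)^2},\qquad \kappa_j=\gamma(r_j)-\gamma(r_j-).$$
We call $r_j$ a *jump* if $\rho_j\ne1$, and a *kink* if $\rho_j=1$ and $\kappa_j\neq0$. When $v$ is an Itô process, the triples $(r_j,\rho_j,\kappa_j)$ of the thresholds crossed by the path are all that can be learned about $s$. We estimate their number consistently and obtain the following optimal errors from $N$ observations on $[0,1]$.

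| Quantity | Optimal error |
|---|---|
| location of a jump | $N^{-1}$ |
| variance ratio $\rho_j$ at a jump | $N^{-3/8}$ |
| location of a kink | $N^{-3/8}$ |
| change of exponent $\kappa_j$ | $N^{-1/8}$ |

Theorem 3.1 gives the first line, and only needs $v$ to be Hölder continuous. It therefore covers rough volatility [10]. Its estimator ignores the time order of the data. Yet its limit law, after self-normalisation, is that of the exact MLE in [6]. Theorem 4.1 gives the other three lines, and Theorem 4.2 gives the lower bounds. To our knowledge, these are the first rates for thresholds in the presence of stochastic volatility.

The exponents have a simple explanation. The variance can be tracked on time blocks of length $N^{-1/2}$ with error $N^{-1/4}$. During one block, $X$ moves by $N^{-1/4}$, so about $N^{1/4}$ blocks meet a given threshold. Averaging over them determines a jump to within $N^{-3/8}$. Over a distance $N^{-1/4}$, this determines a change of slope to within $N^{-1/8}$.

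**Outline.** Section 2 contains the model and the assumptions. Section 3 treats jumps under Hölder volatility. Section 4 treats Itô volatility, states the lower bounds and presents the main tools. Appendix A collects properties of the process, and Appendix B contains the remaining proofs. For stable convergence we refer to [12].

## 2 The framework: model and assumptions

### 2.1 The model

Let $B$ be a Brownian motion on a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ with the usual conditions. Let $0=r_0<r_1<\dots<r_d<r_{d+1}=\infty$, and put $s(x)=\sigma_jx^{\gamma_j}$ for $x>0$ in $[r_j,r_{j+1})$, where $\sigma_j>0$ and $\gamma_j\in\mathbb R$. We observe a continuous solution of (1.1) at the times $t_i=i/N$, $0\le i\le N$. The processes $\beta$ and $v$ may depend on $B$ and on the past of $X$ in any way.

Thresholds that affect only the drift are absorbed in $\beta$. By Girsanov's theorem, they cannot be detected consistently on a fixed horizon.

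### 2.2 Identifiable parameters

We have
$$\log s(x)^2=2\log\sigma_0+2\gamma_0\log x+\sum_{j=1}^d\mathbf 1_{\{x\ge r_j\}}\big(\log\rho_j+2\kappa_j(\log x-\log r_j)\big).\tag{2.1}$$
For a positive function $f$, replacing $(s,v)$ by $(sf,\,v/f(X)^2)$ leaves $X$ unchanged. If $f$ has a locally Lipschitz derivative, this operation preserves the Itô property of $v$. Taking $f(x)=\sigma x^\gamma$ shows that $\sigma_0$ and $\gamma_0$ are not identifiable. We shall estimate every other parameter in (2.1).

The same operation turns any positive piecewise $C^2$ function $s$ into one of the form (2.1): it suffices to match the jumps of $\log s$ and of its derivative. So T-CKLS is a normal form for piecewise smooth level effects under stochastic volatility, and our results apply to all of them.

If $v$ is only required to be Hölder continuous of order less than $1/2$, then Lipschitz functions $f$ are allowed too. In that case kinks are not identifiable.

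### 2.3 About the assumptions

Fix $R\ge2$ and $H\in(0,1/4]$. The estimators do not depend on them. A *model* consists of the objects above and a stopping time $\tau$, and (1.1) is only required up to $\tau\wedge1$. We always assume that:

- the thresholds lie in $[1/R,R]$ and are at least $1/R$ apart, and $|\log\sigma_j|,|\gamma_j|\le R$;
- $|\log\rho_j|\ge1/R$ at each jump, and $|\kappa_j|\ge1/R$ at each kink;
- for $t<\tau\wedge1$, we have $X_t,v_t\in[1/R,R]$ and $|\beta_t|\le R$.

We add one of the following hypotheses on $[0,\tau\wedge1)$:

- $\mathbf H_{\mathrm{Hol}}$: $|v_t-v_u|\le R|t-u|^H$;
- $\mathbf H_{\mathrm{Ito}}$: $dv_t=\alpha_t\,dt+dM_t$, where $|\alpha_t|\le R$ and $M$ is a continuous local martingale with $d\langle M\rangle_t\le R\,dt$.

Let $E$ be the event that $\tau>1$ and that $\min_{[0,1]}X$ and $\max_{[0,1]}X$ are at distance at least $1/R$ from $r_1,\dots,r_d$. A threshold is *crossed* if it lies between these two extremes. Put $E_j=E\cap\{r_j\text{ is crossed}\}$.

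Our rates are uniform over the class of models. We write "$Y_N=O_P(a_N)$ on $E_j$" if
$$\lim_{K\to\infty}\limsup_{N\to\infty}\ \sup_{\text{models}}\mathbb P\big(E_j\cap\{|Y_N|>Ka_N\}\big)=0.$$
The symbol $o_P$ and the words "with high probability" are uniform in the same sense. An undefined estimator counts as an infinite error.

**Remark 2.1.** The bounds involving $R$ only serve to state uniformity. Consider a fixed solution of (1.1) with locally bounded drift. Let $v$ be positive, and either have $H$-Hölder paths or be an Itô process with locally bounded coefficients. Take for $\tau$ the first time one of the bounds fails. As $R\to\infty$, the events $E$ exhaust $\{\min_{[0,1]}X>0\}$ up to a null set. Indeed, $X$ crosses a level immediately after hitting it, and $X_1$ has no atom on this event by Proposition 4.4.

## 3 Estimation of the jumps under Hölder volatility

### 3.1 Expression of the estimators

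Let $n(I)=\#\{1\le i\le N:X_{t_i}\in I\}$. Put $b=1/\log N$ and form the histogram
$$\hat\lambda_k=\frac{n(J_k)}{Nb},\qquad J_k=[kb,(k+1)b).$$
Flag the index $k$ if $|\hat\lambda_{k+1}-\hat\lambda_{k-1}|>1/\log\log N$.

For each maximal run $k_1,\dots,k_2$ of consecutive flagged indices, put $\hat\lambda_-=\hat\lambda_{k_1-1}$, $\hat\lambda_+=\hat\lambda_{k_2+1}$ and
$$\ell(y)=n((-\infty,y))\log(\hat\lambda_-/\hat\lambda_+)-N(\hat\lambda_--\hat\lambda_+)y.$$
The estimator $\hat r$ attached to the run is the smallest maximiser of $\max\{\ell(y-),\ell(y+)\}$ on $[(k_1-1)b,(k_2+2)b]$.

The function $\ell$ is the log-likelihood of a Poisson process whose intensity changes at $y$. For independent data, locating a discontinuity of a density in this way goes back to Chernoff and Rubin [7].

### 3.2 Asymptotic properties: high frequency

For $\rho\ne1$, take a Poisson process with intensity $\rho$ on $(-\infty,0)$ and $1$ on $(0,\infty)$. Let $\Pi(z)$ be its nondecreasing counting function with $\Pi(0)=0$. Let $Z_\rho$ maximise the upper semicontinuous version of
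$$z\mapsto\Pi(z)\log\rho-(\rho-1)z.$$
This function tends to $-\infty$ in both directions. The maximiser is almost surely unique, since a tie would force the distance between two Poisson points into a fixed countable set.

We write $L^x$ for the semimartingale local time of $X$ at $x$.

**Theorem 3.1.** *Assume $\mathbf H_{\mathrm{Hol}}$ or $\mathbf H_{\mathrm{Ito}}$.*

*(a) With high probability on $E$, there are as many runs as crossed jumps. Match them in increasing order. If $r_j$ is a jump, then on $E_j$*
$$\hat r_j-r_j=O_P(N^{-1}),\qquad \frac{\hat\lambda_-}{\hat\lambda_+}=\rho_j+o_P(1),\qquad\hat\lambda_+=\frac1{s(r_j)^2}\int_0^1\frac{dL^{r_j}_t}{v_t}+o_P(1).$$

*(b) For a fixed model and a jump $r_j$, on $E_j$,*
$$N\hat\lambda_+(\hat r_j-r_j)\xrightarrow[N\to\infty]{\text{stably}}Z_{\rho_j},$$
*where $Z_{\rho_j}$ is independent of $\mathcal F$.*

**Remark 3.2.** For oscillating Brownian motion, this is the limit law of the MLE found in [6]. In general, the drift, the exponents and the factor $v$ affect it only through the observable scale $\hat\lambda_+$ and the ratio $\rho_j$.

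## 4 Estimation of all identifiable parameters under Itô volatility

### 4.1 Expression of the estimators

For a locally bounded function $f$, define the weighted squared increments
$$q_i(f)=2\int_{X_{t_{i-1}}}^{X_{t_i}}(X_{t_i}-x)f(x)\,dx.$$
The map $f\mapsto q_i(f)$ is linear and positive, and $q_i(1)=(X_{t_i}-X_{t_{i-1}})^2$. If $F$ is a primitive of $f$, the Itô–Tanaka formula gives
$$q_i(f)=\int_{t_{i-1}}^{t_i}f(X_t)\,d\langle X\rangle_t+2\int_{t_{i-1}}^{t_i}\big(F(X_t)-F(X_{t_{i-1}})\big)\,dX_t.\tag{4.1}$$
We borrow this device from [17], where it is used with indicator functions. It avoids the bias caused by crossing a threshold between two observations.

Given an exponent $a$, put $h=\lceil N^{1-2a}\rceil/N$ and $w=\sqrt h\sim N^{-a}$. Define
$$Q_k(f)=\frac1h\sum_{kh<t_i\le(k+1)h}q_i(f),\qquad D_k(f)=Q_{k+1}(f)-Q_k(f).$$
Differences of block variances are standard for detecting changes of volatility in time [3] and for estimating leverage [20]. We localise them in space. Fix a smooth $\psi$ with $\mathbf 1_{[2,3]}\le\psi\le\mathbf 1_{[1,4]}$, let $\Psi(z)=(\psi(z),\psi(-z))^\top$, and put
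$$S(f,y)=\sum_{k=0}^{\lfloor1/h\rfloor-2}\Psi\Big(\frac{X_{kh}-y}{w}\Big)D_k(f)\in\mathbb R^2.$$

Let $u_0^y(x)=\mathbf 1_{\{x\ge y\}}$ and $u_1^y(x)=(x-y)^+$. For a threshold $r=r_j$, set
$$f_*=1+c_0u_0^r+c_1u_1^r,\qquad c_0=\frac1{\rho_j}-1,\qquad c_1=-\frac{2\kappa_j}{r\rho_j}.\tag{4.2}$$
These constants make $f_*s^2$ continuously differentiable at $r$. As a result, $S(f_*,r)$ is small whatever $v$ is. This leads to the following procedure.

**Step 1 (detection of the kinks).** Take $a=8/25$. Flag the points $y\in N^{-1}\mathbb Z$ with $|S(1,y)|>N^{-1/100}$. Discard those within $N^{-1/4}$ of a jump estimated in Section 3. Split the others into groups at the gaps longer than $N^{-1/4}$. Let $\tilde r$ be the smallest point of each group.

**Step 2 (estimation).** Take $a=1/4$. For a level $y$, let $(\hat c_0,\hat c_1)$ solve the two linear equations
$$S(1+\hat c_0u_0^y+\hat c_1u_1^y,\ y)=0.\tag{4.3}$$

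- At an estimated jump, use $y=\hat r$, and set $\hat\rho=1/(1+\hat c_0)$ and $\hat\kappa=-\hat r\hat\rho\,\hat c_1/2$.
- For a group, use $y=\tilde r$, and set $\hat r=\tilde r-\hat c_0/\hat c_1$ and $\hat\kappa=-\hat r\hat c_1/2$.

### 4.2 Asymptotic properties: rates and optimality

**Theorem 4.1.** *Assume $\mathbf H_{\mathrm{Ito}}$. With high probability on $E$, there are as many groups as crossed kinks. Match them in increasing order. Then, on $E_j$,*
$$\hat\rho_j-\rho_j=O_P(N^{-3/8})\ \text{ if $r_j$ is a jump},\qquad \hat r_j-r_j=O_P(N^{-3/8})\ \text{ if $r_j$ is a kink},$$
*and in both cases $\hat\kappa_j-\kappa_j=O_P(N^{-1/8})$.*

**Theorem 4.2.** *Fix a function $s$ of the form (2.1) and one of its thresholds $r_j$. Let $\vartheta$ be a quantity attached to $r_j$ in the table of Section 1, and let $a_N$ be the error listed there. For $R$ large enough there is $c>0$ such that*
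$$\liminf_{N\to\infty}\ \inf_{\hat\vartheta}\ \sup\ \mathbb P\big(E_j\cap\{|\hat\vartheta-\vartheta|\ge c\,a_N\}\big)\ge c.$$
*The infimum is over all functions of the observations. The supremum is over the models satisfying $\mathbf H_{\mathrm{Ito}}$ in which $\vartheta$ is within $a_N$ of its given value and all other parameters in (2.1) have their given values. For the location of a jump, the bound also holds under $\mathbf H_{\mathrm{Hol}}$.*

**Remark 4.3.** Optimality refers to the whole class of models. If $v\equiv1$ is known, faster rates for $\rho_j$ are possible [16]. We do not derive limit laws for the estimators of Theorem 4.1, and our tuning sequences are chosen for the asymptotic theory only.

### 4.3 Key elements of the proofs

Section A.1 reduces Theorems 3.1 and 4.1 to the following situation.

**(S)** The function $s$ is defined on $\mathbb R$, is bounded away from $0$ and $\infty$, and has two bounded derivatives off the thresholds. For all $t\geq 0$ we have $dX_t=\sqrt{v_t}s(X_t)dB_t$ and $v_t\in[1/R,R]$. Moreover $|v_t-v_u|\le C|t-u|^H$ for all $t,u$. In the Itô case, the bounds in $\mathbf H_{\mathrm{Ito}}$ hold at all times with a constant $C$ in place of $R$.

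From now on, $c$ and $C$ are positive constants that do not depend on $N$ or on the model, and may change from line to line. We write $G_t(x)=t^{-1/2}e^{-cx^2/t}$, with the same convention on $c$. Let $(P_t)$ be the semigroup of the diffusion $dY=s(Y)dW$.

The first tool replaces the unknown law of the process. It is a conditional local limit theorem that uses no continuity of $s$.

**Proposition 4.4.** *Under (S), for $t\ge0$, $\delta\in(0,2]$ and bounded Borel $\varphi\ge0$,*
$$\big|\mathbb E[\varphi(X_{t+\delta})|\mathcal F_t]-P_{v_t\delta}\varphi(X_t)\big|\le C\delta^H(G_\delta*\varphi)(X_t).$$
*Moreover, for every Borel set $I$ with Lebesgue measure $|I|$,*
$$\mathbb P(X_{t+\delta}\in I\,|\,\mathcal F_t)\le C|I|/\sqrt\delta.\tag{4.4}$$

The second tool describes the estimating equations. Let $A(y)$ be the $2\times2$ matrix with columns $wS(u_0^y,y)$ and $S(u_1^y,y)$. Put $\epsilon_N=w^{1/2}+N^{-1/2}w^{-3/2}$.

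**Proposition 4.5.** *Assume (S) in the Itô case, and let $a\in\{1/4,8/25\}$.*

*(a) If $y\in[0,2R]$ is farther than $wN^{1/200}$ from all thresholds, then $\|S(1,y)\|_{L^p}\le C_p\epsilon_N$ for all $p\ge2$.*

*(b) Let $r=r_j$, let $c_0,c_1$ be as in (4.2), and let $e_N=o(w)$. On $E_j$, the following bounds hold for the supremum over $|y-r|\le e_N$:*
$$A(y)^{-1}=O_P(1),\qquad S(1,y)+A(y)\begin{pmatrix}(c_0+c_1(y-r))/w\\ c_1\end{pmatrix}=O_P\Big(\epsilon_N+\frac{(|c_0|+e_N)e_N}{h}\Big).$$

The third tool gives all four lower bounds. We write $\mathsf h$ for the Hellinger distance.

**Proposition 4.6.** *Let $m,\tilde m$ be measurable functions on $\mathbb R$ with values in a fixed compact subset of $(0,\infty)$. Let $P_t,\tilde P_t$ be the semigroups of the driftless diffusions with coefficients $m^{-1/2}$ and $\tilde m^{-1/2}$. For all $t>0$ and $x\in\mathbb R$,*
$$\mathsf h^2\big(P_t(x,\cdot),\tilde P_t(x,\cdot)\big)\le C\|\tilde m-m\|_\infty\,(G_t*|\tilde m-m|)(x).$$

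## A Appendix: Properties of the process

### A.1 Reduction to (S)

Modify $s$ outside $[1/(2R),2R]$ so that it is as in (S) and constant outside a compact set. From time $\tau\wedge1$ on, freeze $v$, put $\beta=0$ and continue $X$ by (1.1). A strong solution exists because $s$ has bounded variation and is bounded below [15]. On $\{\tau=0\}$, start from $X_0=v_0=1$. Nothing changes on $[0,1]$ on the event $E$.

Next, remove the bounded drift by Girsanov's theorem. The density of the old measure with respect to the new one is bounded in $L^2$, uniformly over the models. Hence our uniform statements, and stable convergence, transfer back to the old measure. Under $\mathbf H_{\mathrm{Ito}}$, the drift of $v$ changes by a bounded amount.

Finally, under $\mathbf H_{\mathrm{Ito}}$ the $1/4$-Hölder constant of $v$ has bounded expectation, by Kolmogorov's criterion. Before the steps above, decrease $\tau$ to the time at which this constant exceeds $K$. This removes from $E$ an event of probability at most $C/K$, which is harmless since $K$ is arbitrary.

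We assume (S) up to the end of Section B.3.

### A.2 Heat kernel bounds

Let $m$ be measurable with values in a compact subset of $(0,\infty)$. The equation $dY=m(Y)^{-1/2}dW$ has a unique solution in law, which is a time-changed Brownian motion. Its transition density is $p_t(x,y)m(y)$, where $\int_0^\infty e^{-\alpha t}p_t\,dt$ is the Green function of $\alpha m-\frac12\partial_x^2$.

In the variable $z=\int_0^xm$, the generator is the uniformly elliptic operator $\frac12\partial_z(m\,\partial_z)$. Aronson's upper bound [2] and its extension to time derivatives [8] therefore give
$$|\partial_t^kp_t(x,y)|\le Ct^{-k}G_t(x-y),\qquad t>0,\quad k=0,1,2.\tag{A.1}$$
The constants depend only on the bounds on $m$.

### A.3 Proof of Proposition 4.4

Freezing a coefficient just before the terminal time is a known way to obtain densities [9]. We freeze $v$ along a geometric sequence of times. It suffices to treat continuous integrable $\varphi\ge0$ vanishing at infinity, since the claims are inequalities between measures.

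*Step 1: telescoping.* Put $\omega=1-1/(2R^2)$, $\delta_k=\omega^k\delta$, $T_k=t+\delta-\delta_k$ and
$$U_k=P_{v_{T_k}\delta_k}\varphi(X_{T_k}).$$
Then $U_0=P_{v_t\delta}\varphi(X_t)$, and $U_k\to\varphi(X_{t+\delta})$ boundedly.

After $T_k$, the process $X$ is a copy of $Y$ run with the clock $\int_{T_k}^\cdot v$. The quantity $V_k=\int_{T_k}^{T_{k+1}}v$ is a stopping time of the time-changed filtration. By the choice of $\omega$, it is at most $v_{T_k}\delta_k/2$. Optional stopping gives
$$U_k=\mathbb E\big[P_{v_{T_k}\delta_k-V_k}\varphi(X_{T_{k+1}})\,\big|\,\mathcal F_{T_k}\big].$$
The times $v_{T_k}\delta_k-V_k$ and $v_{T_{k+1}}\delta_{k+1}$ are both comparable to $\delta_k$, and they differ by at most $C\delta_k^{1+H}$. By (A.1),
$$\big|\mathbb E[\varphi(X_{t+\delta})|\mathcal F_t]-U_0\big|\le C\sum_{k\ge0}\delta_k^H\,\mathbb E\big[(G_{\delta_k}*\varphi)(X_{T_{k+1}})\,\big|\,\mathcal F_t\big].\tag{A.2}$$

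*Step 2: the density bound.* For $\nu\in[0,1]$, consider the assertion
$$\mathbb E[\varphi(X_{t+\delta})|\mathcal F_t]\le C\big(\|\varphi\|_1/\sqrt\delta\big)^\nu\|\varphi\|_\infty^{1-\nu}\quad\text{for all }t,\delta,\varphi.$$
It is trivial for $\nu=0$. Assume it for $\nu$, and let $\nu'=\min(\nu+H,1)$.

Apply it to $\varphi_k=G_{\delta_k}*\varphi$ with the lag $T_{k+1}-t\ge(1-\omega)\delta$. We have $\|\varphi_k\|_1\le C\|\varphi\|_1$ and $\|\varphi_k\|_\infty\le C\min(\|\varphi\|_\infty,\|\varphi\|_1/\sqrt{\delta_k})$. So the $k$-th term of (A.2) is at most
$$C\delta^H\omega^{kH/2}\big(\|\varphi\|_1/\sqrt\delta\big)^{\nu'}\|\varphi\|_\infty^{1-\nu'}.$$
These terms are summable, and $U_0$ satisfies the bound for $\nu'$ by (A.1). Hence the assertion holds for $\nu'$. After finitely many steps we reach $\nu=1$, which is (4.4).

*Step 3: the Gaussian factor.* By (4.4) and the exponential martingale inequality,
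$$\mathbb E[G_{\delta_k}(X_{T_{k+1}}-y)|\mathcal F_t]\le C\min\big(\delta^{-1/2},\ \delta_k^{-1/2}e^{-c(X_t-y)^2/\delta}\big).$$
Taking the geometric mean with weights $1-H$ and $H$ bounds this by $C\omega^{-kH/2}G_\delta(X_t-y)$. Insert this bound in (A.2) and sum over $k$. ∎

### A.4 The occupation measure

Put $\Gamma(I)=\int_0^1\mathbf 1_I(X_t)dt$. By the occupation formula, $\Gamma$ has the density
$$\lambda(x)=\Lambda^x/s(x)^2,\qquad\Lambda^x=\int_0^1v_t^{-1}\,dL_t^x.$$
At a threshold $r=r_j$, write $\lambda_\pm=\lambda(r\pm)$. The next lemma shows that $\Lambda$ is continuous, so $\lambda_-=\rho_j\lambda_+$.

**Lemma A.1.** *The supremum and the $H/6$-Hölder seminorm of $\Lambda$ are $O_P(1)$. On $E_j$, $1/\Lambda^{r_j}=O_P(1)$.*

*Proof.* The process $X$ is a time-changed Brownian motion with $\langle X\rangle_1\le C$. By the regularity of Brownian local time [18, Section VI.1], there is a uniformly tight variable $\Xi$ with $L_1^x\le\Xi$ and $\sup_{t\le1}|L_t^x-L_t^y|\le\Xi|x-y|^{1/3}$ for all $x,y$. Approximating $1/v$ by a step function on $k$ equal intervals gives
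$$|\Lambda^x-\Lambda^y|\le C\Xi\big(k^{-H}+k|x-y|^{1/3}\big).$$
For $|x-y|\le 1$, choose $k=\lceil|x-y|^{-1/6}\rceil$.

On $E_j$, the path hits $r_j$ and then leaves $(r_j-1/R,r_j+1/R)$ by time $1$. The local time at $r_j$ accumulated up to this exit has a fixed exponential law. This proves the last claim. ∎

For $h\le1/4$ and an interval $I$, put
$$n_h(I)=\sum_{1\le k\le1/h}\mathbf 1_I(X_{kh}),\qquad\tilde n_h(I)=\sum_{1\le k\le1/h}\mathbb P(X_{kh}\in I|\mathcal F_{(k-1)h}).$$

**Lemma A.2.** *We have*
$$\mathbb E|h\,n_h(I)-\Gamma(I)|\le C\big(\sqrt{h|I|}+|I|h^{H/2}\big),\qquad\mathbb E|h\,\tilde n_h(I)-\Gamma(I)|\le C|I|h^{H/2}.$$

*Proof.* Let $\delta=h\lceil h^{-1/2}\rceil$ and $\bar t=h\lceil t/h\rceil$. Let $\zeta_l$ be the integral of $\mathbf 1_I(X_{\bar t})-\mathbf 1_I(X_t)$ over $(l\delta,(l+1)\delta]\cap[0,h\lfloor1/h\rfloor]$.

By (4.4), the terms $\zeta_0$, $\zeta_1$ and the time after $h\lfloor1/h\rfloor$ contribute at most $C|I|\sqrt\delta$ in $L^1$. For $l\ge2$, two applications of (4.4) give
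$$\mathbb E\zeta_l^2\le C|I|\sqrt{\delta/l}\,\big(h+|I|\sqrt\delta\big),\tag{A.3}$$
where the term $h$ comes from the diagonal.

Put $u=(l-1)\delta$. Proposition 4.4 and (A.1) give
$$|\mathbb E[\zeta_l|\mathcal F_u]|\le C\delta(\delta^H+h/\delta)(G_\delta*\mathbf 1_I)(X_u).$$
The last factor has expectation at most $C|I|/\sqrt u$. So the sum of these conditional means is at most $C|I|(\delta^H+h/\delta)$ in $L^1$.

The centred terms are martingale differences along even $l$ and along odd $l$. By (A.3), their sum is at most $C(\sqrt{h|I|}+|I|\delta^{1/4})$ in $L^2$. Since $H\le1/4$, the first bound follows.

For $\tilde n_h$, the conditional means given $\mathcal F_u$ are the same. Its summands $\pi_k$ satisfy $\mathbb E[\pi_{k'}|\mathcal F_{(k-1)h}]\le C|I|/\sqrt{(k'-k+1)h}$ for $k'\ge k$. Hence (A.3) holds without the term $h$, and the second bound follows. ∎

## B Appendix: Proofs

### B.1 Proof of Theorem 3.1

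**Detection.** On $E$, only the $O(\log N)$ bins meeting $[1/R,R]$ can be visited. By Lemma A.2 with $h=1/N$,
$$\max_k|\hat\lambda_k-\Gamma(J_k)/b|=O_P(N^{-H/3}).$$
By Lemma A.1, the largest oscillation of $\lambda$ over three consecutive bins containing no crossed jump is $O_P(b^{H/6})$. Both errors are $o_P(1/\log\log N)$. At a crossed jump, $1/|\lambda_--\lambda_+|=O_P(1)$.

So with high probability, the bin of every crossed jump is flagged, and every other flagged bin is adjacent to one of these. There is thus one run for each crossed jump $r$. It satisfies $\hat\lambda_\pm=\lambda_\pm+o_P(1)$. Its search window contains $[r-b,r+b]$ and lies in $[r-3b,r+3b]$.

**Rate.** Fix $\varepsilon\in(0,1)$ and $K\ge1$, and consider the points $x_l=(1+\varepsilon)^lK/N\le 8b$. By Lemma A.2,
$$\mathbb E\sum_l\Big|\frac{n([r,r+x_l))}{Nx_l}-\frac{\Gamma([r,r+x_l))}{x_l}\Big|\le\frac C\varepsilon\big(K^{-1/2}+N^{-H/2}\log N\big).$$
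We use monotonicity between the points $x_l$, and Lemma A.1. It follows that $n([r,r+x))/(Nx)-\lambda_+\to0$ in probability, uniformly for $K/N\le x\le4b$, when $N\to\infty$ and then $K\to\infty$. The same holds on the left of $r$.

With $\rho=\rho_j$, we obtain in the same sense
$$\frac{\ell(r+x)-\ell(r)}{Nx}\to\lambda_+(\log\rho-\rho+1),\qquad\frac{\ell(r-x)-\ell(r)}{Nx}\to\lambda_-\Big(1-\frac1\rho-\log\rho\Big).$$
Both limits are negative, and their reciprocals are $O_P(1)$ on $E_j$. Hence $\hat r-r=O_P(1/N)$, which proves (a).

**Limit law.** We show that the points $N(X_{t_i}-r)$ converge stably to a point process which, given $\mathcal F$, is Poisson with intensity $\lambda_\pm$ on the two half-lines.

Let $g\ge0$ be a step function supported in $[-K_0,K_0]$. Put
$$\eta_i=1-e^{-g(N(X_{t_i}-r))},\qquad\pi_i=\mathbb E[\eta_i|\mathcal F_{t_{i-1}}].$$
By (4.4), $\pi_i\le CN^{-1/2}$ and $\sum\eta_i$ is bounded in $L^2$. By Lemmas A.1 and A.2, in probability,
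$$\sum_i\pi_i\to\Theta:=\int(1-e^{-g(z)})\lambda_{\operatorname{sgn}z}\,dz.$$
We must show that $\mathbb E[\xi\prod(1-\eta_i)]\to\mathbb E[\xi e^{-\Theta}]$ for every bounded variable $\xi$.

Let $U_k=\prod_{i\le k}(1-\eta_i)/(1-\pi_i)$, stopped just before the predictable sum $\sum_{i\le k}\pi_i$ exceeds $K$. For large $N$, this is a martingale bounded by $e^{2K}$. It suffices to show that $\mathbb E[\xi U_N]\to\mathbb E\xi$ for all bounded $\xi$. Indeed, we can then replace $\xi$ by $\xi e^{-\Theta}\mathbf 1_{\{\Theta<K\}}$ and let $K\to\infty$.

Let $\xi_t=\mathbb E[\xi|\mathcal F_t]$ be càdlàg. Then
$$|\mathbb E[\xi U_N]-\mathbb E\xi|\le C\,\mathbb E\sum_i(\eta_i+\pi_i)|\xi_{t_i}-\xi_{t_{i-1}}|.$$
The part with $\pi_i$ is $O(N^{-1/4})$ by Cauchy–Schwarz. For the other part, it is enough that $\max\{|\xi_{t_i}-\xi_{t_{i-1}}|:\eta_i\ne0\}\to0$ in probability.

Let $\mathcal D_N$ be the union of the intervals $(t_{i-1},t_i]$ with $|X_{t_i}-r|\le K_0/N$. The process $\xi_t$ has finitely many jumps above any given size on $[0,1]$. So it remains to check that $\mathbb P(T\in\mathcal D_N)\to0$ for each random time $T$.

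For $N'\ge2N$ we claim that
$$\mathbb P(\mathcal D_N\cap\mathcal D_{N'}\ne\emptyset)\le C(N^{-1/2}+N/N').\tag{B.1}$$
An intersection involves a point $t_i$ and a point $t'\in(t_{i-1},t_i+1/N')$ of the finer grid. By (4.4), the pairs with $|t'-t_i|<1/N'$ contribute at most $CN/N'$ in total. Each other pair has probability at most $C/(NN'\sqrt{t'(t_i-t')})$, and these sum to at most $CN^{-1/2}$. This proves (B.1).

Suppose that $\mathbb P(T\in\mathcal D_N)\ge\varepsilon$ along a subsequence. Choose more than $2/\varepsilon$ of these indices, large and with large ratios. Bonferroni's inequality and (B.1) then give a union of probability greater than $1$, a contradiction. The stable convergence of the points follows.

On $[-K,K]$, the function $z\mapsto\ell(r+z/N)-\ell(r)$ is determined by these points and by $\hat\lambda_\pm$. The maximiser of its upper semicontinuous version is continuous at almost every limiting configuration, because the points are then distinct and the maximiser is unique. By (a) we may let $K\to\infty$. Rescaling $z$ by $\lambda_+$ gives (b). ∎

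### B.2 Proof of Proposition 4.5

Write $\mathbb E_k$ for conditioning on $\mathcal F_{kh}$. For a level $y$, put $O_k=\{|X_{kh}-y|\le5w\}$.

**Step 1: sums over blocks.** By (4.4), $\mathbb E_l\mathbf 1_{O_k}\le C(k-l)^{-1/2}$ for $k>l$. Expanding integer powers and conditioning successively gives
$$\Big\|\sum_k\mathbf 1_{O_k}\Big\|_{L^p}\le C_p/w.\tag{B.2}$$
Suppose that $\xi_k$ is $\mathcal F_{(k+2)h}$-measurable and $\mathbb E_k|\xi_k|^p\le\varsigma^p\mathbf 1_{O_k}$, with $p\ge2$. The Burkholder–Rosenthal inequality along even and odd $k$, together with (B.2), gives
$$\Big\|\sum_k(\xi_k-\mathbb E_k\xi_k)\Big\|_{L^p}\le C_p\,\varsigma\,w^{-1/2}.\tag{B.3}$$

**Step 2: the noise.** Let $y\in[0,2R]$ and $|f(x)|\le C(1+|x|)$. Suppose that, within distance $wN^{1/200}$ of $y$, the function $fs^2$ equals a $C^1$ function $g$ on $\mathbb R$ such that $g$, $g'$ and the Lipschitz constant of $g'$ are bounded by $C$. We claim that
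$$\|S(f,y)\|_{L^p}\le C_p\epsilon_N,\tag{B.4}$$
and that the same holds with $\Psi'$ in place of $\Psi$.

Work on $O_k$, conditionally on $\mathcal F_{kh}$, and use (4.1). By the Burkholder–Davis–Gundy inequality, the stochastic integrals contribute to $D_k(f)$ a centred term of $L^p$ norm at most $C/(w\sqrt N)$.

In the remaining integrals, replacing $fs^2$ by $g$ costs at most $Ch$ in $L^p$. Indeed, $X$ leaves the neighbourhood where they agree within time $2h$ with probability at most $C\exp(-cN^{1/100})$.

What is left is
$$\frac1h\int_{kh}^{(k+1)h}\big(v_{t+h}g(X_{t+h})-v_tg(X_t)\big)dt.$$
The process $vg(X)$ is an Itô process with bounded coefficients. So this term has mean $O(h)$ and $L^p$ norm $O(w)$.

By (B.2), the conditional means contribute $O(h/w)=O(w)$ to $S(f,y)$. Applying (B.3) with $\varsigma=C(w+1/(w\sqrt N))$ proves (B.4).

The choice $f=1$ gives (a). By (4.2), the claim also applies to $f_*$ for $|y-r|\le w$. Differentiating $S(f_*,y)$ in $y$ replaces $\Psi$ by $-\Psi'/w$. Integrating this derivative over $[r-w,r+w]$ therefore yields
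$$\mathbb E\sup_{|y-r|\le w}|S(f_*,y)|\le C\epsilon_N.\tag{B.5}$$

**Step 3: invertibility of $A(r)$.** Take $y=r$ and $i\in\{0,1\}$, and put $z_k=(X_{kh}-r)/w$. By positivity, $Q_k(u_i^r)$ lies between $0$ and $Q_k(1)$ times the supremum of $|X-r|^i$ over the block. Hence
$$\mathbb E_k|D_k(u_i^r)|^2\le Cw^{2i}\quad\text{on }O_k.\tag{B.6}$$
By (B.3), we may replace $D_k$ by $\mathbb E_kD_k$ in $A(r)$ at the cost of $O_P(\sqrt w)$.

Let $s_0$ equal $s(r-)$ on $(-\infty,r)$ and $s(r)$ on $[r,\infty)$. After time $kh$, the process $X$ is an oscillating Brownian motion $Y^0$ with coefficient $s_0$, run with the clock
$$V_t=\int_{kh}^{kh+t}v_u\,(s/s_0)^2(X_u)\,du.$$
In particular,
$$\int_{kh}^{kh+t}u_i^r(X)\,d\langle X\rangle=s(r)^2\int_0^{V_t}u_i^r(Y^0_\theta)\,d\theta.$$
We have $|(s/s_0)^2(x)-1|\le C|x-r|$. So on $O_k$, for $t\le2h$, we get $V_t\le Ch$ and $\mathbb E_k|V_t-v_{kh}t|^2\le C(hw)^2$.

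By (4.1), Cauchy–Schwarz and scaling, it follows that on $O_k$
$$\mathbb E_kD_k(u_i^r)=w^i\big(\Phi_i(v_{kh},z_k)+O(w)\big),$$
where
$$\Phi_i(v,z)=s(r)^2\int_0^v\big(\phi_i(\theta+v,z)-\phi_i(\theta,z)\big)d\theta$$
and $\phi_i(\theta,z)$ is the mean of $u_i^r(Y^0_\theta)$ when $Y^0_0=r+z$.

Let $T$ be the hitting time of $r$ by $Y^0$, and put $\varpi=s(r-)/(s(r-)+s(r))$. The strong Markov property and the law of $Y^0$ started at $r$ [13] give
$$\phi_0(\theta,z)=\mathbf 1_{\{z>0\}}\mathbb P(T>\theta)+\varpi\,\mathbb P(T\le\theta),$$
$$\phi_1(\theta,z)=z^++\varpi\,s(r)\sqrt{2/\pi}\ \mathbb E\sqrt{(\theta-T)^+}.$$
Here $T$ is a Brownian hitting time. So $\Phi_1>0$, while $\Phi_0$ has the sign of $-z$. By continuity and compactness, $c\le|\Phi_i|\le C$ for $1\le|z|\le4$, uniformly over the models.

Consequently
$$A(r)=\begin{pmatrix}-a_+&b_+\\ a_-&b_-\end{pmatrix}+o_P(1),$$
where $a_\pm$ and $b_\pm$ are nonnegative and comparable to $w\sum_k\psi(\pm z_k)$. These sums are $O_P(1)$ by (B.2). They are at least $\lambda_\pm-o_P(1)$, by Lemmas A.1 and A.2 applied to the intervals $r\pm[2w,3w]$.

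The leading matrix has determinant $-(a_+b_-+a_-b_+)$. Hence $A(r)$ and $A(r)^{-1}$ are $O_P(1)$ on $E_j$.

**Step 4: moving the level.** Put $J=[r-e_N,r+e_N]$. If $|f|\le\varsigma\mathbf 1_J$, positivity gives $|S(f,y)|\le C\varsigma h^{-1}\sum_iq_i(\mathbf 1_J)$. By (4.1) and (4.4), the last sum has expectation at most $Ce_N$. Thus, simultaneously for all such $f$ and all $y$,
$$S(f,y)=O_P(\varsigma\,e_N/h).\tag{B.7}$$
For $y\in J$,
$$|u_0^r-u_0^y|\le\mathbf 1_J,\qquad|u_1^r-u_1^y-(y-r)u_0^y|\le e_N\mathbf 1_J.\tag{B.8}$$
Since $\Psi$ is Lipschitz, (B.2) and (B.6) give
$$\sup_{y\in J}w^{1-i}|S(u_i^r,y)-S(u_i^r,r)|=O_P(e_N/w).$$
With (B.7) and (B.8), this shows that $\sup_{y\in J}|A(y)-A(r)|=o_P(1)$. The first bound in (b) follows.

By (B.8), the function $f_*$ differs from $1+(c_0+c_1(y-r))u_0^y+c_1u_1^y$ by at most $C(|c_0|+e_N)\mathbf 1_J$. The second bound now follows from (B.5) and (B.7). ∎

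### B.3 Proof of Theorem 4.1

**Detection.** For $a=8/25$ we have $\epsilon_N=O(N^{-1/50})$ and $wN^{1/200}=o(N^{-5/16})$. On $E$, the statistic $S(1,y)$ vanishes unless $y$ is within $4w$ of the range of the path. Apply Proposition 4.5(a) with $p=200$ and take a union bound over $O(N)$ grid points. With high probability, every flagged point is within $N^{-5/16}$ of a crossed threshold.

Let $r$ be a crossed kink and $y$ a nearest grid point. Proposition 4.5(b) with $e_N=1/N$ gives
$$|S(1,y)|\ge|c_1|/\|A(y)^{-1}\|-o_P(1).$$
Since $|c_1|\ge2/R^2$, the point $y$ is flagged with high probability. By Theorem 3.1, the discarded points are exactly those near the jumps. So there is one group for each crossed kink, and $|\tilde r-r|\le N^{-5/16}$.

**Estimation.** For $a=1/4$ we have $\epsilon_N=O(N^{-1/8})$. At a kink take $e_N=N^{-5/16}$, and recall that $c_0=0$. At a jump take $e_N=N^{-3/4}$. In both cases, the level $y$ used in (4.3) satisfies $|y-r|\le e_N$ with high probability, and $(|c_0|+e_N)e_N/h=O(N^{-1/8})$.

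Equation (4.3) reads $S(1,y)+A(y)(\hat c_0/w,\hat c_1)^\top=0$. Comparing it with Proposition 4.5(b) gives
$$\hat c_0-c_0-c_1(y-r)=O_P(N^{-3/8}),\qquad\hat c_1-c_1=O_P(N^{-1/8}).$$
By (4.2), this proves the claims at a jump. At a kink,
$$\hat r-r=\frac{(y-r)(\hat c_1-c_1)-\big(\hat c_0-c_1(y-r)\big)}{\hat c_1}=O_P(N^{-3/8}),$$
and the bound on $\hat\kappa$ follows. ∎

### B.4 Proof of Proposition 4.6

Put $\eta=\tilde m-m$, which we may assume is not almost everywhere zero. Let $p^\mu$ be the kernel of Section A.2 for the function $m+\mu\eta$, and write $p=p^0$. The bounds (A.1) hold uniformly for $\mu=1$ and for $|\mu|\le\mu_0:=\inf m/(2\|\eta\|_\infty)$.

Two applications of the resolvent identity give, for the Green operators,
$$\mathcal G^\mu=\mathcal G-\alpha\mu\,\mathcal G\eta\mathcal G+\alpha^2\mu^2\,\mathcal G\eta\mathcal G^\mu\eta\mathcal G.$$
Fix $x\ne y$. The kernels of $\mathcal G\eta\mathcal G$ and $\mathcal G\eta\mathcal G^\mu\eta\mathcal G$ are the Laplace transforms of
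$$F_1(t)=t\int\eta(z)\int_0^1p_{tu}(x,z)\,p_{t(1-u)}(z,y)\,du\,dz,$$
$$F_2^\mu(t)=t^2\iint\eta(z)\eta(z')\int p_{tu_1}(x,z)\,p^\mu_{tu_2}(z,z')\,p_{tu_3}(z',y)\,du_1du_2\,dz\,dz'.$$
The inner integral in $F_2^\mu$ is over $u_1,u_2,u_3>0$ with $u_1+u_2+u_3=1$.

By (A.1), each derivative in $t$ costs a factor $C/t$. Therefore
$$|F_1'(t)|\le C\mathcal J,\qquad|(F_2^\mu)''(t)|\le C\|\eta\|_\infty\mathcal J,\qquad\mathcal J=\int G_t(x-z)|\eta(z)|G_t(z-y)\,dz.$$
Since $x\ne y$, the functions $F_1$, $F_2^\mu$ and $(F_2^\mu)'$ vanish at $t=0+$. Inverting the Laplace transforms gives
$$p^\mu_t(x,y)=p_t(x,y)-\mu F_1'(t)+\mu^2(F_2^\mu)''(t).$$

We now use the positivity of $p^\mu$, as in Glaeser's inequality [11]. Put $\mathcal M=\|\eta\|_\infty\mathcal J$ and $\mu=F_1'/(2C'\mathcal M)$. If $C'$ is large enough, then $|\mu|\le\mu_0$ and
$$0\le p^\mu\le p-\frac{(F_1')^2}{4C'\mathcal M}.$$
Thus $(F_1')^2\le Cp\mathcal M$. Taking $\mu=1$ then gives $|p^1-p|\le C(\sqrt{p\mathcal M}+\mathcal M)$.

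Considering the cases $p\le\mathcal M$ and $p>\mathcal M$, we obtain
$$(\sqrt{p^1}-\sqrt p)^2\le\min\big(|p^1-p|,\ |p^1-p|^2/p\big)\le C\mathcal M.$$
Finally, $(\sqrt{p^1\tilde m}-\sqrt{pm})^2\le C\mathcal M+Cp\,\eta^2$. Integrating in $y$ proves the proposition. ∎

### B.5 Proof of Theorem 4.2

We split a perturbation of $\log s^2$ into a narrow part, which the sample cannot resolve, and a smooth part, which can be hidden in $v$.

**Step 1: the perturbation.** Put $\mathcal K=[r_1/4,4r_d]$. Let $l$ be a smooth function on $\mathbb R$ that equals $\log$ on $\mathcal K$ and is constant outside a compact set. Let $g$ be the right side of (2.1) with $l(x)$ in place of $\log x$. Let $\tilde g$ be the same function after increasing $\vartheta$ by $\varepsilon a_N$, where $\varepsilon\in(0,1)$. Put $r=r_j$, $w=N^{-1/4}$ and $\varphi=\tilde g-g$.

The function $\varphi$ vanishes on $(-\infty,r)$. On $[r+w,\infty)$ it equals $b_0+b_1(l(x)-\log r)$, where in all four cases
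$$|b_0|\le C\varepsilon N^{-3/8},\qquad|b_1|\le C\varepsilon N^{-1/8}.$$
On $[r,r+2w]$ we have $|\varphi|\le C\varepsilon N^{-3/8}$, except when $\vartheta$ is the location of a jump. In that case $|\varphi|\le C$ on $[r,r+\varepsilon/N)$ and $|\varphi|\le C\varepsilon/N$ elsewhere.

Let $\zeta$ be smooth with values in $[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $\chi(x)=\varphi(x)\zeta((x-r)/w)$ and $\eta=\varphi-\chi$. Then $\chi$ and $\chi'$ are bounded uniformly in $N$, and
$$\|\chi''\|_2^2\le C\big(b_0^2w^{-3}+b_1^2w^{-1}\big)\le C\varepsilon^2,\qquad N\|\eta\|_\infty\|\eta\|_1\le C\varepsilon.\tag{B.9}$$

**Step 2: the narrow part.** Let $W$ be a Brownian motion. Let $Y$ be an independent driftless diffusion with coefficient $e^{g/2}$, started at $r_1$. Put $V_t=\int_0^te^{W_u}du$ and $X_t=Y_{V_t}$.

Let $\mathbb P$ be the law of $(X,W)$, and let $\mathbb P^\circ$ be the corresponding law with $g+\eta$ in place of $g$. Let $\tau$ be the first time that $|W|=1$ or $X$ leaves the interior of $\mathcal K$. For large $R$, the measure $\mathbb P$ defines a model satisfying $\mathbf H_{\mathrm{Ito}}$, with $v=e^W$ and the original parameters.

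Given $W$, the sample is a Markov chain under both measures. For two chains with the same starting point, the total variation distance is at most $C(\mathbb E\sum_i\mathsf h_i^2)^{1/2}$. Here $\mathsf h_i$ is the Hellinger distance between the $i$-th transition laws, evaluated along the first chain [12, Section V.4].

By Proposition 4.6 and (A.1),
$$\mathbb E[\mathsf h_i^2\,|\,W]\le C\|\eta\|_\infty\|\eta\|_1V_{t_i}^{-1/2}.$$
Moreover $\mathbb E\sum_iV_{t_i}^{-1/2}\le CN$. By (B.9), the joint laws of $W$ and the sample under $\mathbb P$ and $\mathbb P^\circ$ are within $C\sqrt\varepsilon$ in total variation.

**Step 3: the smooth part.** Put $\tilde v=\exp(W-\chi(X))$. Under $\mathbb P^\circ$ we have $d\langle X\rangle_t=\tilde v_te^{\tilde g(X_t)}dt$ and
$$d\log\tilde v_t=dW_t-\chi'(X_t)\,dX_t-\theta_t\,dt,\qquad\theta_t=\tfrac12\chi''(X_t)\,\tilde v_te^{\tilde g(X_t)}.$$
Define $\tilde{\mathbb P}$ by
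$$\frac{d\tilde{\mathbb P}}{d\mathbb P^\circ}=\exp\Big(\int_0^{\tau\wedge1}\theta\,dW-\frac12\int_0^{\tau\wedge1}\theta^2\,dt\Big).$$
This is a probability measure, since for each $N$ the process $\theta$ is bounded up to $\tau$.

Because $\langle X,W\rangle=0$, the process $X$ remains a local martingale under $\tilde{\mathbb P}$. Up to $\tau\wedge1$, the process $\log\tilde v$ becomes a bounded martingale whose bracket has a bounded rate, uniformly in $N$. So for large $R$, the measure $\tilde{\mathbb P}$ defines a model satisfying $\mathbf H_{\mathrm{Ito}}$, with parameter $\vartheta+\varepsilon a_N$.

By the occupation formula and (B.9), the relative entropy of $\mathbb P^\circ$ with respect to $\tilde{\mathbb P}$ is
$$\frac12\mathbb E^\circ\int_0^{\tau\wedge1}\theta^2dt\le C\int\chi''(x)^2\,\mathbb E^\circ L^x_{\tau\wedge1}\,dx\le C\varepsilon^2.$$
By Pinsker's inequality, these two measures are within $C\varepsilon$ in total variation.

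**Step 4: conclusion.** Consider the event
$$F_N=\Big\{\max_{[0,1]}|W|<1,\quad\min_iX_{t_i}\in[r_1/3,r_1/2],\quad\max_iX_{t_i}\in[2r_d,3r_d]\Big\}.$$
It depends only on $W$ and the sample. On $\{\max_{[0,1]}|W|<1\}$, the process $X$ is a time change of a Brownian motion independent of $W$, with clock rate between two positive constants. The support theorem for Brownian motion gives $p_0:=\liminf_N\mathbb P(F_N)>0$.

For large $R$, the event $F_N\setminus E_j$ forces $X$ to move by a fixed amount between two observations. Its probability therefore tends to $0$ under both $\mathbb P$ and $\mathbb P^\circ$.

For any estimator, let $D=\{|\hat\vartheta-\vartheta|\ge\varepsilon a_N/2\}$. On $D^c$, the estimator misses $\vartheta+\varepsilon a_N$ by at least $\varepsilon a_N/2$. By Steps 2 and 3,
$$\begin{aligned}\mathbb P(E_j\cap D)+\tilde{\mathbb P}(E_j\cap D^c)&\ge\mathbb P(F_N\cap D)+\mathbb P^\circ(F_N\cap D^c)-C\varepsilon-o(1)\\&\ge p_0-C\sqrt\varepsilon-o(1).\end{aligned}$$
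Choosing $\varepsilon$ small proves the bound under $\mathbf H_{\mathrm{Ito}}$.

For $\mathbf H_{\mathrm{Hol}}$, decrease $\tau$ in both models to the time at which the $1/4$-Hölder constant of the volatility factor exceeds a large $K$. As in Section A.1, this changes the probabilities by at most $C/K$. Both models then satisfy $\mathbf H_{\mathrm{Hol}}$ once $R\ge K$. ∎
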